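# Convex differential inclusions of Bolza type with state constraints and free end time: an optimality criterion and the number of conjugate arcs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a Bolza problem with closed convex data, a differential inclusion of linear growth, state constraints, and an end time that is free in a compact interval. A trajectory is optimal if and only if, for every $\varepsilon>0$, finitely many conjugate arcs with finitely many jumps certify it to within $\varepsilon$. No monotonicity, transversality or constraint qualification is needed. For Lipschitz data and an exactly penalizable terminal constraint, $O(\varepsilon^{-1})$ arcs suffice. If, moreover, the target is a point of $\mathbb R^n$ lying uniformly inside the state constraints, the exponent drops to $1-2^{-n-1}$, and to $1-2^{-n}$ for linear dynamics. The exponents $1$ and $1-2^{-n}$ are sharp.

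**Key words and phrases:** *differential inclusion, free end time, state constraints, conjugate arc, duality*
**Math. Subj. Class.:** *49K21, 49N15, 52A27*

# 1 Introduction

We study the problem

$$I(x(\cdot),t_1)=\varphi(x(t_1),t_1)+\int_{t_0}^{t_1}g(x(t),t)\,dt\to\inf, \tag{1}$$

$$\dot x(t)\in a(x(t),t)\quad\text{a.e. on }[t_0,t_1], \tag{2}$$

$$x(t_0)=x_0,\qquad x(t_1)\in M, \tag{3}$$

$$x(t)\in F(t),\qquad t\in[t_0,t_1]. \tag{4}$$

Here $x(\cdot)$ is absolutely continuous with values in $\mathbb R^n$, and $t_1$ is free in $\Theta=[T_0,T]\subset[t_0,T]$. The optimal value is denoted by $v$. The following assumptions hold throughout.

**(A1)** The graph of $a(\cdot,t)$ is closed, convex and measurable in $t$, and $|y|\le k(t)(1+|x|)$ for $y\in a(x,t)$, with $k$ integrable. We fix a closed ball $B$ containing all solutions of (2) that start at $x_0$.

**(A2)** The functions $g,\varphi$ are finite and convex in $x$. The function $g$ is measurable in $t$, $\max_B|g(\cdot,t)|$ is integrable, and $\varphi$ is lower semicontinuous.

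**(A3)** The sets $M,F(t)$ are closed and convex. If $\theta_m\uparrow\theta$ and $F(\theta_m)\ni y_m\to y\in M$, then $y\in F(\theta)$. There is at least one admissible trajectory.

For each fixed $t_1$ the problem is convex, but it is not convex in $t_1$. Mahmudov and Çiçek [1, Theorem 2.1] state a sufficient condition for optimality in terms of one conjugate arc with jumps. They assume that the cost increases with the end time and that the trajectory is strictly transversal to $M$.

In Section 2 we remove both hypotheses. By allowing finitely many arcs, we obtain a condition that is necessary as well as sufficient.

Section 3 contains the main result, which bounds the number of arcs needed for a duality gap $\varepsilon$. For Lipschitz data and an exactly penalizable terminal constraint, this number is $O(\varepsilon^{-\beta})$, where $\beta$ is as follows.

| Further assumptions | $\beta$ | Sharpness |
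|---|---|---|
| none | $1$ | sharp already for $n=1$ |
| $M$ is a point uniformly interior to $F(t)$ | $1-2^{-n-1}$ | cannot be below $1-2^{-n}$ |
| the same, and $a(x,t)=A(t)x+D(t)$ | $1-2^{-n}$ | sharp for every $n$ |

Section 4 proves the lower bounds. It also shows that the condition of [1], as stated, is not sufficient when $g$ depends on $x$.

For a fixed end time, duality with conjugate arcs of bounded variation is due to Rockafellar [2]; see also [3]. For a free end time, necessary conditions are given in [4], and the sufficient conditions of Seierstad [5] use an extremal for every end time. Vinter [6] characterizes optimality, also in nonconvex problems, by sequences of smooth Hamilton–Jacobi subsolutions. Theorem 2.1 is a convex counterpart of his result, with data measurable in time and with maxima of finitely many affine functions as subsolutions. Its proof uses standard minimax and compactness arguments.

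These works do not count the arcs, and the nearest counting results come from elsewhere. Uniform approximation of a Lipschitz convex function on a ball takes order $\varepsilon^{-n/2}$ affine pieces [7, 8]; see [9] for value functions. Approximate solution paths of certain one-parameter convex programs have $O(\varepsilon^{-1})$ pieces [10], and $O(\varepsilon^{-1/2})$ for the Lasso [11]. To our knowledge the exponent $1-2^{-n}$ is new. Our proof borrows the characteristics of convex Hamilton–Jacobi theory [12], Minty's parametrization [13], John's ellipsoid [14], and the method of completing a random covering [15].

Put $W_Q(q)=\inf_{y\in Q}\langle q,y\rangle$ and $W_a(x,q,t)=W_{a(x,t)}(q)$, with $\inf\emptyset=+\infty$.

**Definition 1.1:** A *path* on $[t_0,\theta]$ is a solution of (2) with $x(t_0)=x_0$ and $x(t)\in F(t)$ for $t<\theta$. We denote by $U(\theta,y)$ the infimum of $\int_{t_0}^\theta g(x(t),t)\,dt$ over paths with $x(\theta)=y$.

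By (A3), a path with $\theta\in\Theta$ and $x(\theta)\in M$ is admissible.

**Definition 1.2:** A *conjugate arc* is a left-continuous function $x^*:[t_0,T]\to\mathbb R^n$ that is absolutely continuous apart from finitely many jumps $\xi_i=x^*(\tau_i+0)-x^*(\tau_i)$, with $t_0<\tau_i<T$. We set

$$\Omega(\xi,q,t)=\inf\{g(x,t)+\langle\xi,x\rangle+\langle q,y\rangle:\ x\in B,\ y\in a(x,t)\},$$

$$S(x^*,\theta)=\langle x^*(t_0),x_0\rangle+\int_{t_0}^\theta\Omega(\dot x^*(t),x^*(t),t)\,dt+\sum_{\tau_i<\theta}W_{F(\tau_i)\cap B}(\xi_i),$$

$$J(x^*,\theta)=S(x^*,\theta)+\min_{y\in M\cap B}\{\varphi(y,\theta)-\langle x^*(\theta),y\rangle\}.$$

The integrand has an integrable minorant, so $S$ and $J$ take values in $(-\infty,+\infty]$. Arcs $x_1^*,\dots,x_N^*$ *certify the level* $c$ if

$$\max_{j\le N}J(x_j^*,\theta)\ge c\quad\text{for all }\theta\in\Theta. \tag{5}$$

The least such $N$ is denoted by $N(c)$.

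**Lemma 1.1:** For any path $x$ on $[t_0,\theta]$ and any conjugate arc $x^*$, the function

$$\Gamma(t)=\int_{t_0}^tg(x(s),s)\,ds+\langle x^*(t),x(t)\rangle-S(x^*,t)$$

is nonnegative and nondecreasing. If $x$ is admissible, then $I(x,\theta)-J(x^*,\theta)\ge\Gamma(\theta)$.

**Proof.** Integration by parts gives

$$\Gamma(t)=\int_{t_0}^t\big[g+\langle\dot x^*,x\rangle+\langle x^*,\dot x\rangle-\Omega\big]ds+\sum_{\tau_i<t}\big[\langle\xi_i,x(\tau_i)\rangle-W_{F(\tau_i)\cap B}(\xi_i)\big],$$

and every bracket is nonnegative. For the last assertion, take $y=x(\theta)$ in the definition of $J$. $\blacksquare$

**Lemma 1.2:** The function $U(\theta,\cdot)$ is convex, lower semicontinuous, bounded below, and infinite outside $B$. Let $\psi$ be convex and Lipschitz on $\mathbb R^n$, and let $c<\inf(U(\theta,\cdot)+\psi)$. Then there is a conjugate arc, equal to a constant $q$ on $[\theta,T]$, for which $\inf(\psi-\langle q,\cdot\rangle)$ is finite and

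$$S(x^*,\theta)+\inf(\psi-\langle q,\cdot\rangle)>c.$$

**Proof.** Let $\mathcal Y$ be the set of pairs $(x,y)$ of integrable functions on $[t_0,\theta]$ with $x(t)\in B$ and $y(t)\in a(x(t),t)$ a.e. It is convex, closed and uniformly integrable, hence weakly compact in $L^1$. The functional $\int g(x,t)\,dt$ is convex and weakly lower semicontinuous on $\mathcal Y$. Put $z_y(t)=x_0+\int_{t_0}^ty$. Paths are singled out by the weakly closed convex conditions $x=z_y$ and $z_y(\tau)\in F(\tau)$, $t_0<\tau<\theta$. This proves the first assertion.

Fenchel's duality theorem gives $q$ such that $c'=c-\inf(\psi-\langle q,\cdot\rangle)$ is finite and

$$c'<\inf(U(\theta,\cdot)+\langle q,\cdot\rangle).$$

If $U(\theta,\cdot)\equiv+\infty$, any $q\in\partial\psi(0)$ will do.

Put $\Phi(x,y)=\int g(x,t)\,dt+\langle q,z_y(\theta)\rangle$. The compact set $\{(x,y)\in\mathcal Y:x=z_y,\ \Phi\le c'\}$ contains no path. Hence there are finitely many times $\tau_i\in(t_0,\theta)$ such that each of its elements violates one of the conditions $z_y(\tau_i)\in F(\tau_i)$.

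On the compact convex set $\mathcal K=\mathcal Y\times\prod_i(F(\tau_i)\cap B)$, with points $(x,y,(z_i))$, consider

$$\mathcal L=\Phi(x,y)+\int\langle\xi,x-z_y\rangle dt+\sum_i\langle\xi_i,z_i-z_y(\tau_i)\rangle,\qquad \xi\in L^\infty,\ \xi_i\in\mathbb R^n.$$

At each point of $\mathcal K$, the supremum of $\mathcal L$ over the multipliers exceeds $c'$. If $\mathcal K\neq\emptyset$, the minimax theorem [16] therefore gives multipliers with $\min_{\mathcal K}\mathcal L>c'$.

Let $x^*$ have derivative $\xi$ on $[t_0,\theta]$, jumps $\xi_i$ at $\tau_i$, and value $q$ on $[\theta,T]$. Integration by parts gives

$$\mathcal L=\langle x^*(t_0),x_0\rangle+\int\big[g(x,t)+\langle\dot x^*,x\rangle+\langle x^*,y\rangle\big]dt+\sum_i\langle\xi_i,z_i\rangle .$$

Interchanging minimization and integration [17, Theorem 14.60], we obtain $S(x^*,\theta)=\min_{\mathcal K}\mathcal L>c'$. If $\mathcal K=\emptyset$, any choice of multipliers with all $\xi_i\ne0$ gives $S(x^*,\theta)=+\infty$. $\blacksquare$

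# 2 Necessary and sufficient conditions of optimality

**Theorem 2.1:** Assume (A1)–(A3). Every level $c<v$ is certified by finitely many conjugate arcs, and no level $c>v$ is certified. In particular, an admissible trajectory $\tilde x$ on $[t_0,t_1]$ is optimal if and only if for every $\varepsilon>0$ there are conjugate arcs $x_1^*,\dots,x_N^*$ with

$$\max_{j\le N}J(x_j^*,\theta)\ge I(\tilde x,t_1)-\varepsilon\quad\text{for all }\theta\in\Theta.$$

**Proof.** By Lemma 1.1, (5) implies $I(x,\theta)\ge c$ for every admissible trajectory. Hence $c\le v$.

Now let $c<v$ and fix $\theta\in\Theta$. The convex Lipschitz functions

$$\psi_m(y)=\min_{z\in M\cap B}\{\varphi(z,\theta)+m|y-z|\}$$

increase to $\varphi(\cdot,\theta)$ on $M\cap B$ and to $+\infty$ elsewhere. So the lower semicontinuous functions $U(\theta,\cdot)+\psi_m$ increase to a limit that is everywhere at least $v$. Since $B$ is compact, their infimum exceeds $c$ for large $m$. Lemma 1.2 then gives an arc $x^*_\theta$ with $J(x^*_\theta,\theta)>c$ and with no jumps near $\theta$.

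The function $J(x^*_\theta,\cdot)$ is lower semicontinuous at $\theta$. For the integral this follows from Fatou's lemma. For the terminal term it follows from the compactness of $M\cap B$ and the lower semicontinuity of $\varphi$. Thus $J(x^*_\theta,\cdot)>c$ on a neighbourhood of $\theta$ in $\Theta$, and finitely many such neighbourhoods cover $\Theta$. $\blacksquare$

**Remark 2.1.1:** Suppose that an arc satisfies the conjugate inclusion and the jump condition of [1], namely

$$-\dot x^*\in\partial_x[W_a(\tilde x,x^*,t)+g(\tilde x,t)],\quad \langle x^*,\dot{\tilde x}\rangle=W_a(\tilde x,x^*,t),\quad \langle\xi_i,\tilde x(\tau_i)\rangle=W_{F(\tau_i)}(\xi_i).$$

Then $\Gamma\equiv0$ along $\tilde x$. If also $x^*(t_1)\in\partial_x\varphi(\tilde x(t_1),t_1)$, then $J(x^*,t_1)=I(\tilde x,t_1)$. Such an arc therefore settles the end time $t_1$, and the other arcs in (5) serve the competing end times. Example 4.1 shows that one cannot take $\varepsilon=0$ in Theorem 2.1, even with countably many arcs.

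# 3 Duality

By Theorem 2.1, the problem

$$\inf_{\theta\in\Theta}\ \max_{j\le N}J(x_j^*,\theta)\to\sup\quad\text{over }N\text{ and }x_1^*,\dots,x_N^* \tag{6}$$

is dual to the free time problem (1)–(4), with no gap. To estimate how large $N$ must be, we add a Lipschitz assumption.

**(L)** The mapping $a(\cdot,t)$ has nonempty values and is $\kappa$-Lipschitz in the Hausdorff metric. The function $g(\cdot,t)$ is $\kappa$-Lipschitz, and $\varphi$ is $\kappa$-Lipschitz in $(x,t)$. Both $a(0,t)$ and $g(0,t)$ are bounded by $\kappa$.

For $\lambda\ge0$ put

$$v_\lambda=\inf\{I(x,\theta)+\lambda\operatorname{dist}(x(\theta),M):\ \theta\in\Theta,\ x\text{ a path on }[t_0,\theta]\}.$$

Then $v_\lambda\uparrow v$ as $\lambda\to\infty$. Indeed, nearly minimizing paths are uniformly Lipschitz, and their limits are paths that end in $M$. The terminal constraint is *exactly penalizable* if $v_\lambda=v$ for some $\lambda$. In that case the next theorem bounds $N(v-\varepsilon)$.

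**Theorem 3.1:** Assume (A1)–(A3) and (L). Let $\lambda\ge0$ and $0<\varepsilon\le1$.

i) $N(v_\lambda-\varepsilon)\le C\varepsilon^{-1}$.

ii) If $M=\{x_1\}$ and every $F(t)$ contains the ball of radius $d>0$ about $x_1$, then
$$N(v_\lambda-\varepsilon)\le C\varepsilon^{-(1-2^{-n-1})}.$$

iii) If, in addition to the assumptions of ii), $a(x,t)=A(t)x+D(t)$ with a measurable matrix $A(t)$, then
$$N(v_\lambda-\varepsilon)\le C\varepsilon^{-(1-2^{-n})}.$$

The constant $C$ depends only on $n,\kappa,\lambda,T-t_0,\max_B|x|$ and, in ii) and iii), on $d$.

The heart of the proof is a lemma without state constraints. Put $\alpha=1-2^{-n}$.

**Lemma 3.1:** Let $D(t)$, $0\le t\le1$, be a measurable family of nonempty compact convex sets bounded by $\kappa$, and let $H(p,t)=\max_{y\in D(t)}\langle p,y\rangle$. Let $u_0$ and $G(\cdot,t)$ be convex and $\kappa$-Lipschitz on $\mathbb R^n$, with $G(x,\cdot)$ integrable. Put

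$$V(\theta)=\inf\Big\{u_0(x(0))+\int_0^\theta G(x(t),t)\,dt:\ \dot x\in D(t),\ x(\theta)=0\Big\}.$$

For $0<\varepsilon\le1$ there are at most $C(n,\kappa)\varepsilon^{-\alpha}$ functions $\ell_j(t,x)$, affine in $x$ with absolutely continuous coefficients, such that

$$\ell_j(0,\cdot)\le u_0,\qquad \partial_t\ell_j(t,x)+H(\nabla_x\ell_j(t),t)\le G(x,t)\quad\text{for a.e. }t\text{ and all }x, \tag{7}$$

and $\max_j\ell_j(\theta,0)\ge V(\theta)-\varepsilon$ for all $\theta\in[0,1]$.

**Proof.** After rescaling $x$ and the costs, we may assume $\kappa=1$. It is enough to reach accuracy $6\varepsilon$.

*Step 1: characteristics.* Convolve $H$, $G$, $u_0$ in the vector variable with a smooth even probability density supported in the ball of radius $\varepsilon$. The resulting functions $\hat H,\hat G,\hat u_0$ are convex and 1-Lipschitz, and their derivatives of each positive order are bounded uniformly in $t$. Each exceeds the original function by an amount in $[0,\varepsilon]$. Also $\nabla\hat H(p,t)\in D(t)$.

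For each *label* $z\in\mathbb R^n$, solve

$$\dot x=\nabla\hat H(p,t),\qquad \dot p=\nabla\hat G(x,t),\qquad \dot w=\langle p,\dot x\rangle-\hat H(p,t)+\hat G(x,t),$$

with $x(0)=z$, $p(0)=\nabla\hat u_0(z)$, $w(0)=\hat u_0(z)$. Then $|\dot x|\le1$, $|\dot p|\le1$ and $|p|\le2$. Put

$$\ell_z(t,y)=w(t,z)+\langle p(t,z),y-x(t,z)\rangle.$$

By the convexity of $\hat G$,

$$\partial_t\ell_z(t,y)+\hat H(p,t)=\hat G(x,t)+\langle\nabla\hat G(x,t),y-x\rangle\le\hat G(y,t). \tag{8}$$

Hence $\ell_z-\varepsilon(1+t)$ satisfies (7). It remains to select few labels.

*Step 2: increasing volumes.* The matrices $X=\partial x/\partial z$ and $P=\partial p/\partial z$ satisfy $\dot X=\hat H''P$ and $\dot P=\hat G''X$. The matrix $X^\top P$ starts at $\hat u_0''$ and has derivative $P^\top\hat H''P+X^\top\hat G''X$. So it is symmetric and positive semidefinite, and the same holds for $R=PX^{-1}$ as long as $X$ is invertible. On that interval $\frac d{dt}\log\det X=\operatorname{tr}(\hat H''R)\ge0$. Thus $\det X\ge1$ on all of $[0,1]$.

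For $0<r\le1$ define

$$\zeta_{r,t}(z)=x(t,z)/r+p(t,z).$$

Its Jacobian is $\Delta=\det(X/r+P)=\det X\cdot\det(\mathrm{Id}/r+R)>0$, and

$$\frac d{dt}\log\Delta=\frac1r\operatorname{tr}\big[\hat H''R(\mathrm{Id}/r+R)^{-1}\big]+\operatorname{tr}\big[\hat G''(\mathrm{Id}/r+R)^{-1}\big]\ge0.$$

The maps $x(t,\cdot)$ and $r\zeta_{r,t}$ are local diffeomorphisms at bounded distance from the identity. They are therefore proper, and hence are diffeomorphisms of $\mathbb R^n$. Consequently,

$$t\mapsto\operatorname{vol}\zeta_{r,t}(Z)\ \text{ is nondecreasing for every Borel set }Z. \tag{9}$$

*Step 3: good labels.* Define $u$ by $u(t,x(t,z))=w(t,z)$. For two labels $z,z'$, with characteristics $(x,p)$ and $(x',p')$, put

$$e(t)=u(t,x'(t))-\ell_z(t,x'(t)).$$

We have $e(0)\ge0$ by the convexity of $\hat u_0$, and (8) gives

$$\dot e\ge\hat H(p,t)-\hat H(p',t)-\langle\nabla\hat H(p',t),p-p'\rangle\ge0. \tag{10}$$

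Hence $u(t,\cdot)=\max_z\ell_z(t,\cdot)$ is convex and 2-Lipschitz, with gradient $p(t,z)$ at $x(t,z)$.

Let $z_\theta$ be the label with $x(\theta,z_\theta)=0$. Its trajectory competes for $V(\theta)$, and along it $\langle p,\dot x\rangle-\hat H(p,t)\ge-\hat H(0,t)\ge-\varepsilon$. Therefore

$$u(\theta,0)\ge V(\theta)-\varepsilon. \tag{11}$$

Fix $\theta$ and consider the nonnegative closed convex function

$$f(q)=u(\theta,0)+\sup_y\{\langle q,y\rangle-u(\theta,y)\}.$$

For every label $z$,

$$f(p(\theta,z))=u(\theta,0)-\ell_z(\theta,0),\qquad x(\theta,z)\in\partial f(p(\theta,z)).$$

In particular, $f$ vanishes at $q_\theta=p(\theta,z_\theta)$. Call $z$ *good at* $\theta$ if $f(p(\theta,z))\le2\varepsilon$. The label $z_\theta$ is good at $\theta$.

The set $K=\{f\le\varepsilon\}$ is compact and convex, and lies in the ball of radius 2. John's theorem, applied in the affine hull of $K$, gives a point $c$ and a centred ellipsoid $E$ with $c+E\subset K\subset c+nE$. Let $\rho_1\ge\dots\ge\rho_n\ge0$ be the semi-axes of $E$, and put $\rho_{n+1}=0$. These numbers depend on $\theta$.

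If $f(q)<\infty$, $\mu=\max\{1,f(q)/\varepsilon\}$ and $q'\in K$, then

$$q-q'\in2n\mu E. \tag{12}$$

Indeed, $(q-q')/\mu$ is the difference of the points $q_\theta+(q-q_\theta)/\mu$ and $q_\theta+(q'-q_\theta)/\mu$, and both belong to $K$.

*Step 4: there are many good labels.* Let $1\le k\le n$, $r\rho_{k+1}\le\varepsilon$ and $\theta\le s\le\min\{\theta+r,1\}$. We claim that

$$\operatorname{vol}\{b:\ |b|\le5,\ \zeta_{r,s}^{-1}(b)\text{ is good at }\theta\}\ge c_n\rho_1\cdots\rho_k, \tag{13}$$

where $c_n>0$ depends only on $n$.

Let $\Pi$ be the span of the first $k$ axes of $E$. Consider the points

$$b=q'+\omega,\qquad q'\in c+(E\cap\Pi),\quad \omega\perp\Pi,\quad|\omega|\le\frac1{4n}.$$

They form a set of volume at least $c_n\rho_1\cdots\rho_k$ in the ball of radius 3.

For such a point, let $z=\zeta_{r,\theta}^{-1}(b)$ and $p=p(\theta,z)$. Then $r(b-p)=x(\theta,z)\in\partial f(p)$. Together with (12), this gives

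$$f(p)\le f(q')+r\langle b-p,p-q'\rangle\le\varepsilon+r\langle\omega,p-q'\rangle\le\varepsilon+\tfrac12\max\{\varepsilon,f(p)\}.$$

Thus $f(p)\le2\varepsilon$, so $z$ is good at $\theta$. Since $|\zeta_{r,s}(z)-\zeta_{r,\theta}(z)|\le1+r\le2$, the claim follows from (9).

*Step 5: a good label also serves earlier times.* Let $z$ be good at $\theta$, and let $0\le\theta'\le\theta$ satisfy $4n\rho_1(\theta-\theta')\le\varepsilon$, with $\rho_1$ taken at $\theta$. We claim that

$$\ell_z(\theta',0)\ge u(\theta',0)-3\varepsilon. \tag{14}$$

Put $x'=x(\theta,z_{\theta'})$, $p'=p(\theta,z_{\theta'})$ and $p=p(\theta,z)$. Then $|x'|\le\theta-\theta'$, and (12) gives

$$f(p')\le\langle x',p'-q_\theta\rangle\le\tfrac12\max\{\varepsilon,f(p')\}.$$

Hence $p'\in K$, and (12) now yields $|p-p'|\le4n\rho_1$. Applying (10) with $z'=z_{\theta'}$, we get

$$u(\theta',0)-\ell_z(\theta',0)\le u(\theta,x')-\ell_z(\theta,x')=\langle p'-p,x'\rangle-f(p')+f(p)\le3\varepsilon.$$

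*Step 6: selection.* Put $\eta=\varepsilon^{2^{-n}}$ and $\sigma=\varepsilon/\eta=\varepsilon^\alpha$. Starting from $\theta_1=1$, and continuing while $\theta_i>0$, define

$$L_i=\max\{1,\rho_1(\theta_i)/\eta\},\qquad\theta_{i+1}=\theta_i-\frac{\sigma}{4nL_i}.$$

The process stops because $\rho_1\le2$. The steps have total length at most 2, so

$$\sum_i L_i^{-1}\le8n/\sigma. \tag{15}$$

By (14), it suffices to find a set of labels that contains a good one for each $\theta_i$.

Define

$$\nu_j=\eta^{2^{j-1}}\quad(1\le j\le n+1),\qquad r_k=\varepsilon/\nu_{k+1}\quad(1\le k\le n).$$

Then $\sigma\le r_k\le1$, and

$$\nu_1\cdots\nu_k=\nu_{k+1}/\eta=\sigma/r_k. \tag{16}$$

For each $k$, divide $[0,1]$ into $\lceil1/r_k\rceil$ intervals of length at most $r_k$. For each interval, with right end $s$, draw $\lceil r_k/\sigma\rceil$ independent points $b$ uniformly from the ball of radius 5, and select the labels $\zeta_{r_k,s}^{-1}(b)$. This selects at most $4n/\sigma$ labels in all.

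Suppose $L_i>1$. Let $k\ge1$ be the first index with $\rho_{k+1}(\theta_i)\le\nu_{k+1}$; it exists because $\rho_{n+1}=0$. Then $r_k\rho_{k+1}\le\varepsilon$. Moreover $\rho_1=L_i\nu_1$ and $\rho_j>\nu_j$ for $j\le k$, so (16) gives

$$\rho_1\cdots\rho_k\ge L_i\sigma/r_k.$$

Apply (13) to an interval of the $k$-th division that contains $\theta_i$. The probability that no selected label is good at $\theta_i$ is then at most $\exp(-c_n'L_i)$, with $c_n'>0$ depending only on $n$.

For every $i$ left without a good label, add $z_{\theta_i}$. By (15), the expected number of additions is at most

$$\#\{i:L_i=1\}+\sum_i e^{-c_n'L_i}\le C\sum_iL_i^{-1}\le C'/\sigma.$$

So some outcome uses $O(\varepsilon^{-\alpha})$ labels. By (11) and (14), the corresponding functions $\ell_z-\varepsilon(1+t)$ achieve accuracy $6\varepsilon$. $\blacksquare$

**Proof of Theorem 3.1.** All constants below depend only on the quantities listed in the theorem. It suffices to certify the level $v_\lambda-C\varepsilon$ for small $\varepsilon$.

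*Proof of i).* For $s\in\Theta$, apply Lemma 1.2 at time $s$ with $\psi=\varphi(\cdot,s)+\lambda\operatorname{dist}(\cdot,M)$. We get an arc with $J(x^*,s)>v_\lambda-\varepsilon$ that equals a constant $q$ on $[s,T]$. Since $\psi-\langle q,\cdot\rangle$ is bounded below, $|q|\le\kappa+\lambda$. Hence $\Omega(0,q,t)\ge-C$, and

$$J(x^*,\theta)\ge J(x^*,s)-C(\theta-s)\quad\text{for }\theta\ge s.$$

Now let $s$ run over a grid in $\Theta$ of step $\varepsilon$, starting at $T_0$.

*Proof of ii) and iii).* A translation of the state leaves $J$ unchanged, so we assume $x_1=0$. Then $J(x^*,\theta)=S(x^*,\theta)+\varphi(0,\theta)$. Define model data $\bar a,\bar g$ and a length $r$ as follows:

- in case ii), $\bar a(x,t)=a(0,t)$, $\bar g(x,t)=g(0,t)$ and $r=\sqrt\varepsilon$;
- in case iii), $\bar a=a$, $\bar g=g$, and $r$ is a small constant.

Cover $[t_0,T]$ by at most $C/r$ subintervals $[s,s+r]$, and fix one of them.

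*Comparison with the model.* Let $\theta\in\Theta\cap[s,s+r]$, and let $x$ solve $\dot x\in\bar a(x,t)$ on $[s,\theta]$ with $x(\theta)=0$. Then $|x(t)|\le Cr\le d/3$, provided $r$ is small.

Take $y$ with $U(s,y)<\infty$ and put $h=|y-x(s)|$. Filippov's theorem [18, Chapter 2] gives a solution $\bar x$ of (2) on $[s,\theta]$ with $\bar x(s)=y$ and

$$|\bar x(t)-x(t)|\le e^{\kappa r}\Big(h+\int_s^\theta\operatorname{dist}(\dot x,a(x,\tau))\,d\tau\Big)\le C_1(h+\varepsilon).$$

Here the integral is $O(r^2)=O(\varepsilon)$ in case ii) and zero in case iii). It also follows that $\int g(\bar x,t)\,dt\le\int\bar g(x,t)\,dt+C(h+\varepsilon)$. We may assume $C_1\varepsilon\le d/3$.

We claim that, for a sufficiently large constant $\Lambda$,

$$v_\lambda\le U(s,y)+\Lambda h+\int_s^\theta\bar g(x,t)\,dt+\varphi(0,\theta)+C\varepsilon. \tag{17}$$

If $C_1h\le d/3$, then $|\bar x(t)|\le d$, so $\bar x$ satisfies the state constraints. Appending $\bar x$ to any path that ends at $y$ gives a competitor for $v_\lambda$, with $|\bar x(\theta)|\le C_1(h+\varepsilon)$. This yields (17).

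If $C_1h>d/3$, then (17) holds for large $\Lambda$. Indeed, $v_\lambda\le v\le\varphi(0,\theta)+C$, while $U(s,y)$ and the integral are at least $-C$.

Put $u_0(z)=\inf_y\{U(s,y)+\Lambda|y-z|\}$. This function is convex and $\Lambda$-Lipschitz, and $u_0\le U(s,\cdot)$. By (17),

$$\bar V(\theta):=\inf\Big\{u_0(x(s))+\int_s^\theta\bar g\,dt:\ \dot x\in\bar a(x,t),\ x(\theta)=0\Big\}\ge v_\lambda-\varphi(0,\theta)-C\varepsilon. \tag{18}$$

If $U(s,\cdot)\equiv+\infty$, we take for $u_0$ a constant so large that (18) holds.

*Application of Lemma 3.1.* Let $Y\equiv\mathrm{Id}$ in case ii). In case iii), let $\dot Y=AY$ with $Y(s)=\mathrm{Id}$. Substitute $t=s+rt'$ and $x=rY(t)x'$, and divide the costs by $r$. The model then takes the form of Lemma 3.1, with velocity sets $Y^{-1}a(0,t)$, running cost $\bar g(rYx',t)$ and initial cost $u_0(rx')/r$. These data satisfy the bounds of that lemma with a constant $C$ in place of $\kappa$.

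Apply the lemma with accuracy $\varepsilon/r$ and return to the original variables. We obtain at most $C(r/\varepsilon)^\alpha$ functions $b_j(t)-\langle q_j(t),x\rangle$ with

$$\max_jb_j(\theta)\ge\bar V(\theta)-\varepsilon,\qquad b_j(s)-\langle q_j(s),\cdot\rangle\le u_0, \tag{19}$$

$$\dot b_j\le\bar g(x,t)+\langle\dot q_j,x\rangle+\langle q_j,y\rangle\quad\text{for a.e. }t,\text{ all }x\text{ and all }y\in\bar a(x,t). \tag{20}$$

In particular, $|q_j(s)|\le\Lambda$.

*Construction of the arcs.* Lemma 1.2, applied with $\psi=\langle q_j(s),\cdot\rangle$, gives an arc $x_j^*$ with $x_j^*(s)=q_j(s)$ and $S(x_j^*,s)>b_j(s)-\varepsilon$. We redefine it on $[s,s+r]$ and keep it constant afterwards.

In case iii), put $x_j^*=q_j$ on $[s,s+r]$. Then $\Omega(\dot x_j^*,x_j^*,t)\ge\dot b_j$ by (20).

In case ii), (20) forces $q_j$ to be constant. Choose a measurable subgradient $\xi(t)$ at $0$ of the convex function $g(\cdot,t)+W_a(\cdot,q_j,t)$. It satisfies $|\xi|\le\kappa(1+\Lambda)$. Put $x_j^*(t)=q_j-\int_s^t\xi$. Since $|x_j^*-q_j|\le Cr$ and $a$ is bounded on $B$,

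$$\Omega(\dot x_j^*,x_j^*,t)\ge\Omega(-\xi,q_j,t)-Cr\ge g(0,t)+W_a(0,q_j,t)-Cr\ge\dot b_j-Cr.$$

In both cases $S(x_j^*,\theta)\ge b_j(\theta)-C\varepsilon$ on $[s,s+r]$. By (18) and (19),

$$\max_jJ(x_j^*,\theta)\ge v_\lambda-C\varepsilon\quad\text{on }\Theta\cap[s,s+r].$$

The total number of arcs is at most $Cr^{-1}(r/\varepsilon)^\alpha$. This is $C\varepsilon^{-(1+\alpha)/2}=C\varepsilon^{-(1-2^{-n-1})}$ in case ii) and $O(\varepsilon^{-\alpha})$ in case iii). $\blacksquare$

**Remark 3.1.1:** Parts i) and iii) are sharp by the examples below. For the class in ii), the best exponent lies in $[1-2^{-n},\,1-2^{-n-1}]$, and we have not determined it.

# 4 Examples about the sharpness of the results

In the first two examples $t_0=0$, $x_0=0$, $\Theta=[2,3]$ and $M=\{0\}$. The problem depends on $\varepsilon$, but all quantities on which $C$ depends in Theorem 3.1 stay fixed.

For an arc, write $\ell(t,y)=S(x^*,t)-\langle x^*(t),y\rangle$. Lemma 1.1 gives $\ell\le U$. It also shows that, if $x$ is admissible with $I(x,\theta)=0$ and $J(x^*,\theta)\ge-\varepsilon$, then

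$$\ell(t,x(t))\ge\int_0^tg(x(s),s)\,ds-\varepsilon\quad\text{for all }t\le\theta. \tag{21}$$

**Example 4.1 (the exponent $1-2^{-n}$).** For an integer $m\ge2$ put $m_j=m^{2^{j-1}}$ and $\delta=m^{-2^n}$. The function

$$u(y)=\sum_{j=1}^n\max_{|s|\le1}\big(sy_j-\tfrac12\delta m_j^2s^2\big)$$

is convex and $\sqrt n$-Lipschitz. On the box $\prod_j[0,\delta m_j^2]\subset[0,1]^n$ it equals $\sum_jy_j^2/(2\delta m_j^2)$.

The grid $y_j=\delta m_ji_j$, $0\le i_j<m_j$, has $m^{2^n-1}$ points. Any two distinct grid points satisfy

$$\tfrac12u(y)+\tfrac12u(y')-u\big(\tfrac12(y+y')\big)\ge\delta/8. \tag{22}$$

Join the grid points by segments in lexicographic order, with $i_1$ changing fastest. The total increase of the $j$-th coordinate is at most $\delta m_j\cdot m_jm_{j+1}\cdots m_n=1$, and its total decrease is no larger. So the polygon has a $2n$-Lipschitz parametrization $\gamma:[2,3]\to\mathbb R^n$ with $\gamma(2)=0$.

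Take $F\equiv\mathbb R^n$, $\varphi(x,\theta)=-u(\gamma(\theta))$, and the following data.

| | $[0,1)$ | $[1,2)$ | $[2,3]$ |
|---|---|---|---|
| $a$ | $[-1,1]^n$ | $\{0\}$ | $\{-\dot\gamma(t)\}$ |
| $g$ | $0$ | $u(x)$ | $0$ |

A path with $x(2)=y$ ends at $y-\gamma(\theta)$ and costs $u(y)-u(\gamma(\theta))$. Hence $v=v_\lambda=0$ for $\lambda=\sqrt n$, and the assumptions of iii) hold.

We have $\ell(2,\cdot)\le u$ on $[-1,1]^n$. If $J(x^*,\theta)\ge-\varepsilon$, then (21) gives $\ell(2,\gamma(\theta))\ge u(\gamma(\theta))-\varepsilon$. By (22), one arc cannot do this at two grid points when $\varepsilon<\delta/8$. For small $\varepsilon$, take $m=\lfloor(9\varepsilon)^{-2^{-n}}\rfloor$. Then

$$N(v-\varepsilon)\ge m^{2^n-1}\ge c(n)\,\varepsilon^{-(1-2^{-n})}.$$

Since $u$ is strictly convex on the box, for $\varepsilon=0$ an arc serves at most one point of the polygon. So no countable family reaches the level $v$ at every end time.

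**Example 4.2 (the exponent 1).** Let $n=1$ and $h=1/m$. For $0\le i<m$ put $\tau_i=2+ih$ and $\theta_i=\tau_i+h/2$. On the three intervals of the preceding table, take $a=[-3,3]$, $\{0\}$, $[-4,-1]$ and $g=0$, $x$, $0$, respectively. Put

$$F(t)=\big[h-4\min_i|t-\tau_i|,\ \infty\big),\qquad\varphi(x,\theta)=2-\theta-\frac h2+\min_i|\theta-\theta_i|.$$

A path with end time $\theta\in[\tau_i,\tau_i+h]$ has $x(\tau_i)\ge h$, and hence $x(2)\ge(i+1)h$. Its cost is therefore at least $\theta_i-\theta+|\theta-\theta_i|\ge0$.

Let $x^i$ be the path that moves linearly to $(i+1)h$ on $[0,1]$ and rests on $[1,2]$. It then descends with speed 1 until $\tau_i$, and with speed 2 until $\theta_i$. This path is admissible and has cost 0. So $v=v_0=0$.

Suppose that one arc has $J\ge-\varepsilon$ at both $\theta_i$ and $\theta_{i+k}$, where $k\ge1$. Put $l=\ell(\theta_i,\cdot)-(i+1)h$. Applying (21) to $x^i$ and $x^{i+k}$ at time $\theta_i$, we get

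$$l(0)\ge-\varepsilon,\qquad l\big((k+\tfrac12)h\big)\ge kh-\varepsilon.$$

The path that follows $x^i$ but keeps speed 1 after $\tau_i$ shows that $l(h/2)\le0$. Since $l$ is affine,

$$\varepsilon\ge\frac{kh}{2k+1}\ge\frac h3.$$

With $m=\lfloor1/(4\varepsilon)\rfloor$ this is impossible, so $N(v-\varepsilon)\ge\lfloor1/(4\varepsilon)\rfloor$. Thus i) is sharp, and the interiority assumption in ii) and iii) cannot be dropped.

**Example 4.3 (monotonicity and strict transversality do not suffice).** Strict transversality in [1] requires

$$-\langle x^*(t),\tilde x(t)\rangle<W_{M\cap F(t)}(-x^*(t))\quad\text{for }t<t_1.$$

Let $n=2$, $t_0=0$, $\Theta=[0,2]$, $F\equiv\mathbb R^2$, $x_0=(1,0)$ and $M=\{(0,1)\}$. Let $a$ be the closed unit disc, and put

$$g(x,t)=30-\langle(\cos t,\sin t),x\rangle,\qquad\varphi(x,t)=\langle(1,0),x\rangle.$$

The cost increases strictly with the end time along every path.

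Take $\tilde x(t)=(\cos t,\sin t)$, $t_1=\pi/2$ and $x^*(t)=(\sin t,-\cos t)$. The conditions of Remark 2.1.1 hold. The further terminal condition $x^*(t_1)\in K_M^*(\tilde x(t_1))$ of [1] is automatic, because $M$ is a point. Strict transversality reads $0<\cos t$ on $[0,\pi/2)$, which is true.

Nevertheless $I(\tilde x,t_1)=29\pi/2>45$, while the chord traversed at unit speed costs at most $31\sqrt2<44$. So $\tilde x$ is not optimal. The argument in [1] uses the inequality $\langle x^*(\theta),x(\theta)-\tilde x(\theta)\rangle\ge0$ for $\theta<t_1$, which can fail when $g$ depends on $x$. Condition (5) keeps the running cost in the comparison at every end time.

## References

[1] E. N. Mahmudov, G. Çiçek, *Optimization of differential inclusions of Bolza type with state constraints and duality*.

[2] R. T. Rockafellar, *State constraints in convex control problems of Bolza*, SIAM J. Control 10 (1972), 691–715.

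[3] T. Pennanen, A.-P. Perkkiö, *Duality in convex problems of Bolza over functions of bounded variation*, SIAM J. Control Optim. 52 (2014), 1481–1498.

[4] P. D. Loewen, F. H. Clarke, R. B. Vinter, *Differential inclusions with free time*, Ann. Inst. H. Poincaré Anal. Non Linéaire 5 (1988), 573–593.

[5] A. Seierstad, *Sufficient conditions in free final time optimal control problems*, SIAM J. Control Optim. 26 (1988), 155–167.

[6] R. B. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim. 31 (1993), 518–538.

[7] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974), 227–236.

[8] E. M. Bronshtein, L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975), 852–853.

[9] S. Gaubert, W. McEneaney, Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, Proc. 50th IEEE Conference on Decision and Control (2011).

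[10] J. Giesen, M. Jaggi, S. Laue, *Approximating parameterized convex optimization problems*, ACM Trans. Algorithms 9 (2012).

[11] J. Mairal, B. Yu, *Complexity analysis of the Lasso regularization path*, arXiv:1205.0079 (2012).

[12] R. T. Rockafellar, P. R. Wolenski, *Convexity in Hamilton–Jacobi theory I: dynamics and duality*, SIAM J. Control Optim. 39 (2000), 1323–1350.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[14] F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience (1948), 187–204.

[15] C. A. Rogers, *A note on coverings*, Mathematika 4 (1957), 1–6.

[16] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA 39 (1953), 42–47.

[17] R. T. Rockafellar, R. J-B Wets, *Variational Analysis*, Springer (1998).

[18] R. B. Vinter, *Optimal Control*, Birkhäuser (2000).
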